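\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{note}{Note}[section]
\numberwithin{equation}{section}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wF}{\widehat{F}}

\begin{document}
\begin{center}
{\LARGE\bf The Cost of Unbiased Weighting for Functionals}\\[1ex]
{\LARGE\bf of Weighted Empirical Distributions, with an}\\[1ex]
{\LARGE\bf Application to $M$-Estimates of Large Dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}
{\bf Abstract:}~~This paper finds how much variance must be added if the bias of a plug-in
estimate is to be removed by weighting the observations. The weights have to be complex.
We show that the cost obeys a cube root law.

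Consider $n$ iid observations, their weighted empirical distribution $\wF$, and the estimate
$\re T(\wF)$ of $T(F)$. Require it to be unbiased for every polynomial functional of degree $k$.
The least relative increase in first order variance is $0$ for $k=2$, asymptotically $4/(9n)$ for
$k=3$, and of exact order $(k/n)^{1/3}$, uniformly for $4\le k\le n$. For $k=4$ we find the
constant. Explicit weights attain these bounds. As an application, a single weighted fit gives an
asymptotically normal and efficient estimate of any linear contrast in a $d$-dimensional
$M$-estimation problem with bounded analytic score, whenever $d\log n=o(n)$. This covers
misspecified logistic regression with sub-Gaussian covariates of unknown distribution, and needs
no sparsity.

\section{Introduction and Summary}

Withers and Nadarajah (2010) expanded the cumulants of a smooth functional of a weighted empirical
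distribution, taking the weights as given. We ask how the weights should be chosen to make the
estimate unbiased, and what the best choice costs in variance.

The usual remedies for bias need more than one value of the functional. The jackknife and its
higher order versions combine many values: see Quenouille (1956) and Schucany, Gray and Owen (1971).
Analytic corrections need derivatives: see Withers and Nadarajah (2012). A polynomial functional of
degree $k\le n$ has an unbiased estimate (Halmos, 1946), but this averages over all subsets of size
$k$. A weighted plug-in estimate uses one value and no derivatives.

The algebra behind our weights is elementary and has precedents. Stefanski (1989) removed the bias
due to normal measurement error by adding imaginary noise. A formal symbol with moments
$1,0,0,\ldots$ is used to generate $k$-statistics by Di Nardo, Guarino and Senato (2008). Complex
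numbers with prescribed power sums, obtained from the zeros of a polynomial, are used in numerical
analysis by Danchenko (2008). Our contribution is the solution of the extremal problem for the
variance, and the application to $M$-estimates.

Bias matters most when the dimension $d$ is large. For smooth functions of a mean in a Banach space,
see Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026). The latter reach
$d\log^2n=o(n)$ for least squares, assuming only fourth moments. Less is known for nonlinear
estimating equations. Ordinary $M$-estimates are asymptotically normal roughly when $d^2=o(n)$
(He and Shao, 2000). Lin {\it et al.} (2024) showed that this barrier is real, and that the jackknife
moves it to roughly $d^{3/2}=o(n)$. That is the widest range we know of for such equations without
sparsity or a model for the data. Sur and Cand\`es (2019) allowed $d$ proportional to $n$, for a
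correct logistic model with normal covariates. We reach $d\log n=o(n)$, for sub-Gaussian covariates
and a bounded analytic score.

Section 2 states the cube root law and gives weights that attain it. Section 3 works out the best
weights for degrees two, three and four. Section 4 treats $M$-estimates. The remaining proofs are in
Appendices A and B.

Let $X_1,\ldots,X_n$ be independent with distribution $F$ on $R^s$. (Note 2.1 allows different
distributions.) For predetermined weights $w_1,\ldots,w_n$ set
\[
\wF=n^{-1}\sum_{j=1}^n w_j\delta_{X_j},\qquad W_r=n^{-1}\sum_{j=1}^n w_j^r,
\]
where $\delta_x$ is unit mass at $x$. We always require $W_1=1$. The bias expansion of Withers and
Nadarajah (2010) begins
\[
E\,T(\wF)-T(F)\approx n^{-1}W_2[11]_1/2+n^{-2}\{W_3[111]_1/6+W_2^2[1122]_{11}/8\},
\]
where the brackets are integrals of derivatives of $T$ and do not involve the weights. Each term has
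a factor $W_r$ with $r\ge2$. Real weights give $W_2\ge1$, so they cannot even reduce the leading term.

However, polynomial and analytic functionals are also defined for complex measures, and for complex
weights $W_2$ can vanish. The natural estimate is then $\re T(\wF)$. Its linear part is
$n^{-1}\sum_j(\re w_j)T_F(X_j)$, where $T_F$ is the influence function. The variance of this part is
$V$ times its value for equal weights, where
\begin{equation}
V=n^{-1}\sum_{j=1}^n(\re w_j)^2=1+D/n,\qquad D=\sum_{j=1}^n(\re w_j-1)^2. \label{VD}
\end{equation}
We call $D$ the {\it cost} of the weights. When $D=o(n)$ it is asymptotically the number of
observations wasted. The imaginary parts do not enter the cost.

\section{The Least Cost of Unbiased Weighting}

A {\it polynomial functional of degree $k$} is one of the form $T(G)=\int h\,dG^{\otimes k}$, with
$h$ real, bounded and measurable. Since $G$ has total mass 1, lower degrees are included. We call the
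weights {\it unbiased to degree $k$} if $E\,\re T(\wF)=T(F)$ for all such $T$ and all $F$. We say
that they have {\it order $k$} if $W_2=\cdots=W_k=0$.

\begin{lemma}\label{alg}
(a) If the weights have order $k$, then $E\,\wF^{\otimes r}=F^{\otimes r}$ and
$E\,(\wF-F)^{\otimes r}=0$ for $1\le r\le k$.

(b) The weights are unbiased to degree $k$ if and only if $\re(W_{r_1}\cdots W_{r_m})=0$ whenever
$m\ge1$, each $r_a\ge2$, and $r_1+\cdots+r_m\le k$.
\end{lemma}

In particular, unbiasedness to degree $k$ forces $\re W_r=0$ for $2\le r\le k$. Put
$\zeta_j=w_j-1$. By the binomial theorem these conditions are equivalent to
\begin{equation}
\re\sum_{j=1}^n\zeta_j^r=(-1)^{r-1}(r-1)\,n,\qquad 2\le r\le k. \label{cen}
\end{equation}
Let $D(k,n)$ be the infimum of the cost over all weights that are unbiased to degree $k$. Only
$k\le n$ is possible, by Halmos (1946). Set $\gamma=4+3\sqrt2$.

\begin{theorem}\label{main}
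(a) $D(2,n)=0$ for $n\ge2$. As $n\to\infty$,
\[
D(3,n)\to4/9,\qquad D(4,n)\sim(n/\gamma)^{2/3}.
\]
(b) There is an absolute constant $c>0$ such that, for all $4\le k\le n$,
\[
c\,k^{1/3}n^{2/3}\le D(k,n)\le400\,k^{1/3}n^{2/3}.
\]
(c) Weights that are unbiased to degree $k\ge4$ and have largest modulus $M$ satisfy
\[
D\ge n/(2\gamma M)\quad\mbox{and}\quad D\ge c\,kM^2.
\]
\end{theorem}

So one evaluation of $T$ can be both first order efficient and unbiased to degree $k_n$ if and only
if $k_n=o(n)$. By (c), bounded weights are never efficient when $k\ge4$, and weights whose cost has
the optimal order must have $M$ of exact order $(n/k)^{1/3}$.

The cube root arises as follows. The weights $1\pm\ii$ give $W_2=0$ at no cost, but leave $W_3=-2$.
To cancel this with $l$ weights of size $M$ we need $lM^3\approx n$. The condition on $W_4$ stops
these weights from hiding near the imaginary axis, so they cost about $lM^2$. The conditions on
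$W_5,\ldots,W_k$ force $l$ to be at least of order $k$. The next result gives such weights explicitly.

\begin{theorem}\label{con}
Let $n=l+2m$ with $l\ge2$ and $m\ge0$. Factor the Taylor polynomial of degree $l$ of
\[
\phi(z)=e^{-nz}(1-2z+2z^2)^{-m}
\]
as $\prod_{j=1}^l(1-w_jz)$. Let $m$ further weights equal $1+\ii$, and $m$ equal $1-\ii$. These $n$
weights have $W_1=1$ and order $l$, and
\[
\max_j|w_j|\le18\,(n/l)^{1/3},\qquad D\le361\,l^{1/3}n^{2/3}.
\]
\end{theorem}

For $l=n$ the weights are $-n$ times the reciprocals of the zeros of the truncated exponential
series, studied by Szeg\H{o} (1924).

\begin{note}\rm
Suppose that the observations fall into known groups of sizes $n_1,n_2,\ldots$, with an arbitrary
distribution $F_a$ in group $a$, and that the target is $T(\sum_an_aF_a/n)$. For $4\le k\le\min n_a$
the least cost of unbiasedness to degree $k$ is of exact order $k^{1/3}\sum_an_a^{2/3}$. It is
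attained by using Theorem \ref{con} within each group. See Appendix A.
\end{note}

\begin{note}\rm
The cost is that of using {\it one} evaluation. Averaging the estimate over the $n$ cyclic shifts of
the weights keeps it unbiased and restores the unweighted linear part. We have not determined the
constant in Theorem \ref{main}(b) for $k\ge5$.
\end{note}

\section{Three Simple Examples}

These examples prove the upper bounds in Theorem \ref{main}(a).

\begin{example}\rm
{\bf Degree two.} Take $w_j=1+\ii q_j$, with $q_j$ real, $\sum q_j=0$ and $\sum q_j^2=n$. Then
$W_2=0$ and $D=0$. For instance, let $q_j=1$ on one half of the sample and $-1$ on the other. If
$T(F)$ is the squared mean, then $\re T(\wF)$ is the product of the two half-sample means.
\end{example}

\begin{example}\rm
{\bf Degree three.} Take $\zeta_1=p+\ii q$, and $\zeta_j=-\zeta_1/(n-1)$ for $j\ge2$. Then
(\ref{cen}) with $k=3$ becomes
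\[
q^2=p^2+n-1,\qquad 2p^3+3(n-1)p=-2(n-1)^2/(n-2).
\]
The cubic has one real root, which tends to $-2/3$. So $D=p^2n/(n-1)\to4/9$. A single large weight,
close to $1/3+\ii n^{1/2}$, does all the work.
\end{example}

\begin{example}\rm
{\bf Degree four.} By Lemma \ref{alg} we need $\sum\zeta_j=0$, $\sum\zeta_j^2=-n$, and (\ref{cen})
for $r=3,4$. Let $e_2,\ldots,e_n$ be bounded real numbers, placed symmetrically about 0, with
$\sum e_j^2=n$. For $t$ in a bounded subset of the complex plane take
\[
\zeta_1=n^{1/3}t,\qquad \zeta_j=-\frac{\zeta_1}{n-1}+\ii\lambda e_j\ \ (j\ge2),\qquad
\lambda=\Big(1+\frac{\zeta_1^2}{n-1}\Big)^{1/2}=1+O(n^{-1/3}).
\]
The first two requirements hold exactly. Also $\sum_{j\ge2}\zeta_j^3=O(n^{1/3})$ and
$\sum_{j\ge2}\zeta_j^4=O(n)$. So the other two read $\re t^3=2+o(1)$ and $\re t^4=o(1)$, with errors
that are continuous in $t$ and uniformly small. The limiting equations are solved by
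\[
t_0=\gamma^{-1/3}\{-1+\ii(1+\sqrt2)\}.
\]
Their Jacobian at $t_0$ is nonsingular, because $t_0$ is not real. By Brouwer's theorem there are
exact solutions $t\to t_0$. Since $\re\zeta_j=O(n^{-1/3})$ for $j\ge2$, the cost is
$n^{2/3}(\re t)^2+O(n^{1/3})\sim(n/\gamma)^{2/3}$.
\end{example}

\section{$M$-Estimates of Large Dimension}

We now take a functional that is not a polynomial. Let $X_j=(x_j,y_j)$ be iid copies of $(x,y)$,
with $x$ in $R^d$. The dimension $d$ and the distribution $F$ may vary with $n$. Let $\psi$ be a
measurable score function, and let $\theta_0$ in $R^d$ satisfy $E\,x\psi(x^\top\theta_0,y)=0$. No
model for $y$ is assumed. The weighted estimate is a complex root $\theta$ of
\begin{equation}
\sum_{j=1}^nw_jx_j\psi(x_j^\top\theta,y_j)=0. \label{eq}
\end{equation}
We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix.
Transposition does not conjugate. Assume that for some fixed $K\ge1$:
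\begin{itemize}
\item[(C1)] $E\exp\{(u^\top x)^2/K^2\}\le2$ for every unit vector $u$ in $R^d$;
\item[(C2)] for every $y$, $\psi(\eta,y)$ is real for real $\eta$, and is holomorphic and bounded by
$K$ in the strip $|\mathrm{Im}\,\eta|<1/K$;
\item[(C3)] $H=E\,xx^\top\psi'(x^\top\theta_0,y)$ satisfies $|H^{-1}|\le K$, where
$\psi'=\partial\psi/\partial\eta$.
\end{itemize}
For a unit vector $u=u_n$ in $R^d$, the influence function of $u^\top\theta_0$ at $X_j$ is
\[
I_j=-u^\top H^{-1}x_j\psi(x_j^\top\theta_0,y_j).
\]
Set $\delta=\{(d+\log n)(\log n)/n\}^{1/2}$ and $N_0(\beta)=\max_j|x_j^\top\beta|$.

\begin{theorem}\label{M}
Assume (C1)--(C3) and $d\log n=o(n)$. Let the weights have order $\lceil\log n\rceil$ and be bounded
by a fixed $M$. There is $\epsilon_1>0$, depending only on $K$ and $M$, such that with probability
tending to 1, (\ref{eq}) has exactly one root $\widehat\theta$ with
$N_0(\widehat\theta-\theta_0)\le\epsilon_1$. It satisfies $N_0(\widehat\theta-\theta_0)\to0$ in
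probability, and
\[
u^\top(\widehat\theta-\theta_0)=n^{-1}\sum_{j=1}^nw_jI_j+O_p(n^{-1/2}\delta^{1/2}).
\]
\end{theorem}

The root can be identified from the data, and the usual standard error still applies.

\begin{corollary}\label{ci}
Assume also that $\psi$ is strictly increasing in real $\eta$, and that $\sigma^2=E\,I_1^2$ is bounded
away from 0. Let $\widetilde\theta$ be the ordinary unweighted $M$-estimate, and let
$\widetilde\sigma^2$ be the sandwich estimate of $\sigma^2$ computed at $\widetilde\theta$. Let
$\widehat\theta$ be the root of (\ref{eq}) that minimises $N_0(\theta-\widetilde\theta)$. Then, with
$V$ of (\ref{VD}),
\[
n^{1/2}(\re u^\top\widehat\theta-u^\top\theta_0)/(V^{1/2}\widetilde\sigma)\to{\cal N}(0,1)
\]
in distribution. If instead the weights are those of Theorem \ref{con} and $l/n\to0$ slowly enough,
then this holds with $V$ replaced by 1, and
\[
\re u^\top\widehat\theta-u^\top\theta_0=n^{-1}\sum_{j=1}^nI_j+o_p(n^{-1/2}).
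\]
\end{corollary}

The last display is what we mean by efficiency: the estimate behaves as the ordinary $M$-estimate
does in fixed dimension. We do not know whether the factor $\log n$ in the condition on $d$ can be
removed.

\begin{example}\rm
{\bf Logistic regression.} Take $\psi(\eta,y)=(1+e^{-\eta})^{-1}-y$ with $0\le y\le1$. Then
$|\psi|\le2$ for $|\mathrm{Im}\,\eta|<\pi/2$, so (C2) holds. Suppose that (C1) holds, that
$|\theta_0|$ is bounded, and that the eigenvalues of $E\,xx^\top$ are bounded away from 0. For a large
constant $L$, the Cauchy--Schwarz inequality shows that $E\,(u^\top x)^2I(|x^\top\theta_0|\le L)$ is
bounded away from 0 over unit $u$. This gives (C3). So, provided $\sigma^2$ is bounded away from 0,
one complex weighted fit and the sandwich standard error give a valid confidence interval for any
coefficient when $d\log n=o(n)$. The logistic model need not be correct.
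\end{example}

\appendix
\section*{Appendix A: Proofs for Section 2}
\setcounter{section}{1}
\setcounter{equation}{0}

{\bf Proof of Lemma \ref{alg}.} Let $f_1,\ldots,f_r$ be bounded real functions. By independence and
multilinearity, the joint cumulant of $\int f_1d\wF,\ldots,\int f_rd\wF$ is
\begin{equation}
n^{-r}\sum_{j=1}^nw_j^r\,\kappa(f_1(X_j),\ldots,f_r(X_j)). \label{cum}
\end{equation}
This is the cumulant formula noted by Withers and Nadarajah (2010). Expressing moments in terms of
cumulants gives
\[
E\,\wF^{\otimes r}=\sum_\pi\Big(\prod_{S\in\pi}n^{1-|S|}W_{|S|}\Big)\kappa_\pi .
\]
Here $\pi$ runs over the partitions of $\{1,\ldots,r\}$, and $\kappa_\pi$ is a real signed measure
that depends only on $F$. (Both sides are measures, and they agree on rectangles.) The partition into
singletons contributes $F^{\otimes r}$. This proves the first part of (a) and sufficiency in (b).
The second part of (a) follows by expanding the product.

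For necessity take $T(G)=(\int f\,dG)^r$ with $r=r_1+\cdots+r_m$. The bias of $\re T(\wF)$ is a
polynomial in the cumulants $\kappa_1,\ldots,\kappa_r$ of $f(X_1)$. The coefficient of
$\kappa_{r_1}\cdots\kappa_{r_m}$ is a positive multiple of $\re(W_{r_1}\cdots W_{r_m})$. The first $r$
cumulants of distributions on $[0,1]$ fill a set with nonempty interior, so every coefficient must
vanish. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{con}.} Let $Q$ be the Taylor polynomial. Since
$1-2z+2z^2=\{1-(1+\ii)z\}\{1-(1-\ii)z\}$,
\[
\prod_{j=1}^n(1-w_jz)=Q(z)(1-2z+2z^2)^m=e^{-nz}+O(z^{l+1}).
\]
Taking logarithms gives $\sum_rW_rz^r/r=z+O(z^{l+1})$. So $W_1=1$ and the order is $l$.

Because $(1+\ii)^2+(1-\ii)^2=0$,
\[
\log\phi(z)=-lz+m\sum_{r\ge3}\{(1+\ii)^r+(1-\ii)^r\}z^r/r.
\]
Put $\varrho=(l/n)^{1/3}/2\le1/2$. For $|z|\le\varrho$,
\[
|\log\phi(z)|\le\frac l2+\frac{n(\sqrt2\varrho)^3}{3(1-2^{-1/2})}\le l.
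\]
By Cauchy's inequalities, for $|z|\le\varrho/9$,
\[
|\phi(z)-Q(z)|\le e^l\sum_{r>l}9^{-r}<e^{-l}\le|\phi(z)|.
\]
So $Q$ has no zeros in that disc, and $|w_j|\le9/\varrho=18(n/l)^{1/3}$. Only the first $l$ weights
contribute to $D$, and each contributes at most $19^2(n/l)^{2/3}$. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{main}.} The upper bounds in (a) are in Section 3. For that in (b), use
Theorem \ref{con} with $l=k$ or $k+1$, whichever has the parity of $n$.

For the lower bounds write $\zeta_j=p_j+\ii q_j$, so that $D=\sum p_j^2$. The cases $r=2,3,4$ of
(\ref{cen}) are
\begin{equation}
\sum q_j^2=n+D,\qquad\sum p_j(p_j^2-3q_j^2)=2n,\qquad
\sum(p_j^4+q_j^4)+3n=6\sum p_j^2q_j^2. \label{three}
\end{equation}
The first two give $2n\le D^{3/2}+3D^{1/2}(n+D)$. Hence $\liminf D(3,n)\ge4/9$.

Now let $k\ge4$. Put $A^2=\sum p_j^4$ and $B^2=\sum q_j^4$. The third equation and the
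Cauchy--Schwarz inequality give $A^2+B^2+3n\le6AB$. Therefore
\begin{equation}
B\le(3+2\sqrt2)A,\qquad n\le2AB. \label{AB}
\end{equation}
The third equation also gives $\sum(p_j^2-3q_j^2)^2=8B^2-3n$. So by the second,
$2n\le D^{1/2}\sqrt8B$, and hence
\begin{equation}
n\le\gamma D^{1/2}A. \label{nA}
\end{equation}
Since $A\le D$, we get $D\ge(n/\gamma)^{2/3}$. This completes (a).

Next, $M\ge1$ because $\re W_1=1$. So $|p_j|\le2M$ and $A^2\le4M^2D$. With (\ref{nA}) this gives the
first bound in (c). With (\ref{AB}) it gives, for an absolute constant $C_1$,
\begin{equation}
\sum|w_j|^4\le8(n+2A^2+2B^2)\le C_1M^2D. \label{four}
\end{equation}

We now bound the same sum from below, by an argument in the spirit of the power sum method of
Tur\'an (1984). The Weierstrass factor $P(z)=(1-z)\exp(z+z^2/2+z^3/3)$ satisfies
$\log|P(z)|\le C_2|z|^4$ for all $z$, with $C_2$ absolute. Set
\[
f(z)=\prod_{j=1}^nP(w_jz/M)\,P(\overline w_jz/M).
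\]
Near 0, $\log f(z)=-2n\sum_{r\ge4}(\re W_r)(z/M)^r/r$. So $f-1$ has a zero of order at least $k+1$ at
0. Also $f(z_0)=0$ for some $z_0$ with $|z_0|=1$. The Schwarz lemma on the disc $|z|\le2$ gives
\[
1=|f(z_0)-1|\le2^{-k-1}\cdot2\exp\Big(32C_2M^{-4}\sum|w_j|^4\Big).
\]
Thus $\sum|w_j|^4\ge kM^4(\log2)/(32C_2)$. By (\ref{four}) this gives the second bound in (c).
Multiplying it by the square of the first eliminates $M$, and gives $D^3\ge ckn^2/(4\gamma^2)$. This
is the lower bound in (b), after reducing $c$. $\Box$

\medskip\noindent
{\bf Proof of Note 2.1.} Formula (\ref{cum}) does not need identical distributions. If the weights
in each group add to $n_a$ and have order $k$, then the mean of $\wF$ is $\sum n_aF_a/n$ and the
cumulants of orders $2,\ldots,k$ vanish. This gives the upper bound.

For the lower bound, let $f(X_j)=0$ outside group $a$ and argue as in Lemma \ref{alg}(b). This shows
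that, summing over group $a$, $\re\sum w_j=n_a$ and $\re\sum w_j^r=0$ for $2\le r\le k$. The lower
bounds above used only these real parts. So they apply to each group separately. $\Box$

\section*{Appendix B: Proofs for Section 4}
\setcounter{section}{2}
\setcounter{equation}{0}

We expand the root to $k=\lceil\log n\rceil$ terms. Each term has mean zero by Lemma \ref{alg}, so
the task is to bound the variances and the remainder. For this we leave out one observation at a
time, a device used for high-dimensional $M$-estimates by El Karoui {\it et al.} (2013).

Constants $C$ depend only on $K$ and $M$, and $\|\cdot\|_p$ is the $L^p$ norm. We take $n$ so large
that $\delta\le1$. Set $g(\eta)=\psi(x^\top\theta_0+\eta,y)$, and let $g_j$ be the same function at
$X_j$. By (C2), the $m$th Taylor coefficient of $g$ at 0 is bounded by $K^{m+1}$. {\it The order of
the weights is used only in Step 5.}

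\medskip\noindent
{\bf Step 1: the formal root.} Let ${\cal A}$ be the algebra of complex polynomials in $z$ modulo
$z^{k+1}$. Set
\[
G=F+z(\wF-F),\qquad G^{(i)}=G-zn^{-1}w_i\delta_{X_i}.
\]
For $\alpha$ in ${\cal A}^d$ with no constant term, define
\[
\Psi(\alpha)=\int x\,g(x^\top\alpha)\,dG,\qquad J(\alpha)=\int xx^\top g'(x^\top\alpha)\,dG.
\]
Here $g$ and $g'$ stand for their Taylor series, which terminate in ${\cal A}$. Define $\Psi^{(i)}$
and $J^{(i)}$ in the same way from $G^{(i)}$. The difference $\Psi(\alpha)-\Psi(\alpha')$ equals
$\overline J(\alpha-\alpha')$, where $\overline J$ is the average of $J$ over the segment from
$\alpha'$ to $\alpha$. The same holds for $\Psi^{(i)}$.

The constant term of $\Psi(\alpha)$ is zero. The coefficient of $z^r$ is $H\alpha_r$ plus terms in
$\alpha_1,\ldots,\alpha_{r-1}$. So $\Psi(\beta)=0$ has a unique solution
$\beta=\sum_{r=1}^k\beta_rz^r$, and $u^\top\beta_1=n^{-1}\sum w_jI_j$. By induction,
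\begin{equation}
\beta_r=\int h_r\,d(\wF-F)^{\otimes r}, \label{kernel}
\end{equation}
where the kernel $h_r$ is nonrandom and is bounded by a polynomial in the norms of the covariates.

Let $\beta^{(i)}$ solve $\Psi^{(i)}(\beta^{(i)})=0$. Set
\[
\Delta_i=\beta-\beta^{(i)},\qquad v=J(\beta)^{-1}u,\qquad v^{(i)}=J^{(i)}(\beta^{(i)})^{-1}u.
\]
The inverses exist because the constant term of each matrix is $H$. Neither $\beta^{(i)}$ nor
$v^{(i)}$ involves $X_i$.

\medskip\noindent
{\bf Step 2: the random quantities.} With $0/0=0$, put
\[
\lambda_{ir}=|x_i^\top\beta^{(i)}_r|/|\beta^{(i)}_r|+|x_i^\top v^{(i)}_r|/|v^{(i)}_r|,\qquad
\Lambda=k^{1/2}+\max_{i\le n,\,0\le r\le k}\lambda_{ir}.
\]
Conditioning on the other observations and using (C1) gives $\|\lambda_{ir}\|_p\le Cp^{1/2}$. Put also
\begin{eqnarray*}
&&R=\max_j|x_j|,\qquad\Gamma=1+\Big|n^{-1}\sum x_jx_j^\top\Big|,\\
&&a=n^{-1/2}(1+R)+\Big|n^{-1}\sum w_jx_jg_j(0)\Big|+\Big|n^{-1}\sum w_jx_jx_j^\top g_j'(0)-H\Big|,
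\end{eqnarray*}
and $\xi=\Gamma^2\Lambda a$. Since $R^2/n\le\Gamma$ and $R\le an^{1/2}$,
\begin{equation}
R/n\le a,\qquad R^2/n\le a\Gamma,\qquad(\Lambda+R)R/n\le2\Lambda a\Gamma. \label{R}
\end{equation}

We use the following standard consequences of (C1), obtained from the Hoeffding and Bernstein
inequalities on a net of the sphere (Vershynin, 2018, Chapters 2 and 4). Let $c_j$ be functions of
$X_j$ bounded by $C$, and put $\tau=(d+p)/n$. Then $\|\,|x|\,\|_p\le C(d+p)^{1/2}$, and
\begin{eqnarray}
&&\Big\|\,\Big|n^{-1}\sum(c_jx_j-E\,c_jx_j)\Big|\,\Big\|_p\le C\tau^{1/2},\nonumber\\
&&\Big\|\,\Big|n^{-1}\sum(c_jx_jx_j^\top-E\,c_jx_jx_j^\top)\Big|\,\Big\|_p\le C(\tau^{1/2}+\tau).
\label{std}
\end{eqnarray}
The $L^p$ norm of a maximum of $m$ variables is at most $e$ times their largest $L^{p+\log m}$ norm.
So for $p=16k$ we have $\|\Gamma\|_p\le C$, $\|\Lambda\|_p\le Ck^{1/2}$ and
$\|a\|_p\le C\{(d+k)/n\}^{1/2}$. By H\"older's inequality,
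\begin{equation}
\|\xi\|_{4k}\le C\delta. \label{xi}
\end{equation}

\medskip\noindent
{\bf Step 3: norms on series.} Steps 3 and 4 are deterministic. For $\rho>0$ and $f=\sum f_rz^r$ in
${\cal A}$ or ${\cal A}^d$, set
\[
\|f\|^2=\sum_{r=0}^k(1+r)^2\rho^{2r}|f_r|^2.
\]
Then $\sum|f_r|\rho^r\le(\pi/\sqrt6)\|f\|$. Young's inequality for convolutions now shows that the
norm of a product, or of an inner product, is at most 3 times the product of the norms. For $f$ in
${\cal A}^d$ set
\[
N(f)=\max\{\Lambda\|f\|,\ \max_j\|x_j^\top f\|\}\le(\Lambda+R)\|f\|.
\]
Put $b=(1+\rho)\Gamma$. We claim that if $|c(X)|\le1$ and $1\le m\le k+1$, then for any
$f^1,\ldots,f^m$ in ${\cal A}^d$,
\begin{equation}
\Big\|\int x\,c\prod_{l=1}^m(x^\top f^l)\,dG\Big\|\le C^mb\,\|f^1\|\prod_{l=2}^mN(f^l), \label{multi}
\end{equation}
and likewise for $G^{(i)}$.

To see this, write $G=(1-z)F+z\wF$. For a positive measure $\mu$ and an ${\cal A}$-valued function
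$\varphi$, the Cauchy--Schwarz inequality applied to each coefficient gives
\[
\Big\|\int x\varphi\,d\mu\Big\|^2\le\Big|\int xx^\top d\mu\Big|\int\|\varphi\|^2d\mu.
\]
For the empirical part take $\mu=n^{-1}\sum\delta_{X_j}$ and absorb $w_j$ into $\varphi$. Then use
$n^{-1}\sum\|x_j^\top f^1\|^2\le\Gamma\|f^1\|^2$, and $\|x_j^\top f^l\|\le N(f^l)$ for $l\ge2$. For
$\mu=F$, (C1) and Minkowski's inequality bound the $L^{2m}(F)$ norm of $\|x^\top f^l\|$ by
$Cm^{1/2}\|f^l\|$. Then use H\"older's inequality and $m^{m/2}\le C^m\Lambda^{m-1}$. This proves
(\ref{multi}).

Now sum (\ref{multi}) over the Taylor series of $g'$. There is a constant $\epsilon_0>0$ such that,
for $N(\alpha),N(\alpha')\le\epsilon_0$,
\begin{equation}
\|\{J(\alpha)-J(\alpha')\}f\|\le Cb\min\{N(\alpha-\alpha')\|f\|,\ \|\alpha-\alpha'\|N(f)\},
\label{lip}
\end{equation}
and $\|g_j(x_j^\top\alpha)\|+\|g_j'(x_j^\top\alpha)\|\le C$. Also, by (\ref{R}),
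\[
\|\Psi(0)\|\le C\rho a,\qquad\|\{J(0)-H\}f\|\le C\rho\xi\|f\|.
\]
The same bounds hold for $\Psi^{(i)}$ and $J^{(i)}$. So we can fix a constant $\epsilon\le\epsilon_0$
with the following property. If $bN(\alpha)\le\epsilon$ and $\rho\xi\le\epsilon$, then $J(\alpha)$
and $J^{(i)}(\alpha)$ are within $1/(2K)$ of $H$, as operators on ${\cal A}^d$. Such operators, and
their averages, have inverses of norm at most $2K$.

\medskip\noindent
{\bf Step 4: leaving one out.} Let $\rho_*>0$ solve $\rho_*(1+\rho_*)\xi=c_0$, where
$c_0\le\epsilon$ is a small constant. No constant $C$ in this step depends on $c_0$. Let
$\rho\le\rho_*$, and suppose for the moment that
\[
\Theta=b\max\{N(\beta),\ \max_iN(\beta^{(i)})\}\le\epsilon.
\]
Comparing $\Psi$ at $\beta$ and at 0 gives $\|\beta\|\le C\rho a$. Likewise
$\|\beta^{(i)}\|\le C\rho a$. Comparing $\Psi^{(i)}$ at $\beta$ and at $\beta^{(i)}$ gives
\begin{equation}
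\overline J_i\Delta_i=-zn^{-1}w_ix_ig_i(x_i^\top\beta),\qquad\mbox{so}\qquad
\|\Delta_i\|\le C\rho R/n, \label{Delta}
\end{equation}
where $\overline J_i$ is the average of $J^{(i)}$ over the segment joining them. By (\ref{R}),
$N(\Delta_i)\le C\rho\Lambda a\Gamma$. By the definition of $\Lambda$,
\[
\|x_i^\top\beta\|\le\Lambda\|\beta^{(i)}\|+N(\Delta_i)\le C\rho\Lambda a\Gamma.
\]
Hence
\begin{equation}
N(\beta)\le C\rho\Lambda a\Gamma,\qquad N(\beta^{(i)})\le C\rho\Lambda a\Gamma. \label{Nb}
\end{equation}
So $\Theta\le C\rho(1+\rho)\xi\le\epsilon/2$, if $c_0$ is small enough. But $\Theta$ is continuous in
$\rho$ and tends to 0 with $\rho$. Therefore $\Theta\le\epsilon$, (\ref{Delta}) and (\ref{Nb}) hold
for all $\rho\le\rho_*$. In particular $\|v\|\le2K$ and $\|v^{(i)}\|\le2K$.

Next we bound $N_*=\max_iN(v^{(i)})$. We have
\[
J(\beta)(v-v^{(i)})=\{J(\beta^{(i)})-J(\beta)\}v^{(i)}
-zn^{-1}w_ix_ig_i'(x_i^\top\beta^{(i)})\,x_i^\top v^{(i)}.
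\]
By (\ref{lip}) and (\ref{Delta}), $\|v-v^{(i)}\|\le Cb\rho(R/n)N_*$. So by (\ref{R}), if $c_0$ is
small enough,
\[
N(v-v^{(i)})\le C\rho(1+\rho)\xi N_*\le N_*/4.
\]
Since $\|x_i^\top v^{(i)}\|\le2K\Lambda$, it follows that $N(v)\le2K\Lambda+N_*/4$. Also
$N_*\le N(v)+N_*/4$. Hence $N_*\le4K\Lambda$.

Finally, $u=J^{(i)}(\beta^{(i)})v^{(i)}$ and the matrices are symmetric. So (\ref{Delta}) gives
\[
u^\top\Delta_i=-zn^{-1}w_ig_i(x_i^\top\beta)\,x_i^\top v^{(i)}
+\Delta_i^\top\{J^{(i)}(\beta^{(i)})-\overline J_i\}v^{(i)}.
\]
By (\ref{lip}) and (\ref{R}), the last term has norm at most
\[
Cb\|\Delta_i\|^2N_*\le C(\rho/n)\,\rho(1+\rho)\xi\le C\rho/n.
\]
Thus, for all $\rho\le\rho_*$,
\begin{equation}
\|u^\top\Delta_i\|\le C(\rho/n)\{1+\|x_i^\top v^{(i)}\|\}. \label{uD}
\end{equation}

\medskip\noindent
{\bf Step 5: the variances.} Taking $\rho=\rho_*$ in $\|v^{(i)}\|\le2K$ gives
$(1+l)\rho_*^l|v_l^{(i)}|\le2K$ for each $l$. Taking $\rho=\rho_*/2$ in (\ref{uD}) then gives
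\[
|u^\top(\beta_r-\beta_r^{(i)})|\le Cn^{-1}(2/\rho_*)^{r-1}\Big(1+\sum_{l=0}^k2^{-l}\lambda_{il}\Big).
\]
The last factor has bounded $L^4$ norm. Also $1/\rho_*\le C(\xi^{1/2}+\xi)$, so
$\|1/\rho_*\|_{4k}\le C\delta^{1/2}$ by (\ref{xi}). Hence the left side has $L^2$ norm at most
$Cn^{-1}(C\delta^{1/2})^{r-1}$.

By (\ref{kernel}) and Lemma \ref{alg}(a), $E\,\beta_r=0$ for $r\le k$. (The kernel is unbounded, but
all the integrals converge absolutely, by (C1).) The inequality of Efron and Stein (1981) states that
$E|Z-EZ|^2\le\sum_iE|Z-Z_i|^2$ whenever $Z_i$ does not involve $X_i$. It gives
$\|u^\top\beta_r\|_2\le Cn^{-1/2}(C\delta^{1/2})^{r-1}$. Since $\delta\to0$, for large $n$
\begin{equation}
\Big\|\sum_{r=2}^ku^\top\beta_r\Big\|_2\le Cn^{-1/2}\delta^{1/2}. \label{rem}
\end{equation}

\medskip\noindent
{\bf Step 6: the actual root.} By (\ref{std}) and (\ref{xi}), for a suitable constant $C_3$ the event
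$\{\xi\le\delta^{1/2},\ \Gamma\le C_3\}$ has probability tending to 1. We work on this event, with $n$
large. Then $\rho=e^3$ is at most $\rho_*$, and (\ref{Nb}) gives $N(\beta)\le C\delta^{1/2}$.

Regard $\beta(z)$ as an ordinary polynomial. For $|z|\le e^3$, both $N_0(\beta(z))$ and
$k^{1/2}|\beta(z)|$ are at most $C\delta^{1/2}$. Let $g^{[k]}$ be the Taylor polynomial of $g$ of
degree $k$, and set
\[
\chi(z)=z\int x\,g(x^\top\beta(z))\,d\wF+(1-z)\int x\,g^{[k]}(x^\top\beta(z))\,dF.
\]
This is holomorphic for $|z|\le e^3$. The first integral is bounded by $C\Gamma^{1/2}$. By (C1) the
second is bounded by $C\sum_{m\le k}(Ck^{1/2}|\beta(z)|)^m\le C$. The Taylor coefficients of $\chi$ up
to $z^k$ are those of $\Psi(\beta)$, so they vanish. By the Schwarz lemma,
\begin{equation}
\Big|\int x\,g(x^\top\beta(1))\,d\wF\Big|=|\chi(1)|\le Ce^{-3k}\le Cn^{-3}. \label{res}
\end{equation}

Let $U$ be the convex set of complex vectors $\alpha$ with $N_0(\alpha)\le\epsilon_1$. If
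$\epsilon_1$ is a small enough constant, then on $U$
\[
\Big|\int xx^\top g'(x^\top\alpha)\,d\wF-H\Big|\le a+C\Gamma\epsilon_1\le1/(2K).
\]
So the map $\alpha\mapsto\alpha-H^{-1}\int x\,g(x^\top\alpha)\,d\wF$ has Lipschitz constant at most
$1/2$ on $U$. Hence it has at most one fixed point there. By (\ref{res}), and since $R\le Cn^{1/2}$,
a ball of radius $Cn^{-3}$ about $\beta(1)$ lies in $U$ and is mapped into itself. So there is a fixed
point $\widehat\theta-\theta_0$, and
\[
\Big|\widehat\theta-\theta_0-\sum_{r=1}^k\beta_r\Big|\le Cn^{-3},\qquad
N_0(\widehat\theta-\theta_0)\le C\delta^{1/2}.
\]
Together with (\ref{rem}), this proves Theorem \ref{M}. $\Box$

\medskip\noindent
{\bf Proof of Corollary \ref{ci}.} Step 6 applies also to equal weights. The root it gives is then
real, by uniqueness and conjugation. As $\psi$ is strictly increasing and the $x_j$ span $R^d$, it is
the only real root, $\widetilde\theta$. So $N_0(\widetilde\theta-\theta_0)\to0$ in probability.
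Therefore, with probability tending to 1, the root of (\ref{eq}) nearest to $\widetilde\theta$ is that
of Theorem \ref{M}.

The sandwich estimate is built from the matrices $n^{-1}\sum x_jx_j^\top g_j'$ and
$n^{-1}\sum x_jx_j^\top g_j^2$, with $g_j$ and $g_j'$ evaluated at
$x_j^\top(\widetilde\theta-\theta_0)$. Evaluating them at 0 instead changes each matrix by at most
$C\Gamma N_0(\widetilde\theta-\theta_0)$. By (\ref{std}), both are then consistent in operator norm.
So $\widetilde\sigma/\sigma\to1$ in probability. The $I_j$ have mean zero and bounded third moments,
and $V\ge1$. The first assertion follows from Theorem \ref{M} and Lyapunov's central limit theorem.

For the second, fix $L\ge2$ and take $l\sim n/L^3$ in Theorem \ref{con}. For large $n$ the weights are
bounded by $19L$, and $V\le1+400/L$. All bounds above are uniform over distributions satisfying
(C1)--(C3). So by a diagonal argument we may let $L\to\infty$ slowly, while the root is still
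correctly identified and the remainder in Theorem \ref{M} is still $o_p(n^{-1/2})$. Then $V\to1$.
Since $n^{-1/2}\sum(\re w_j-1)I_j$ has variance $(V-1)\sigma^2\to0$, the result follows. $\Box$

\end{document}
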